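# THE EFFICIENCY BOUND OF ORDER SELECTION FOR SAME-REALIZATION PREDICTIONS IN AUTOREGRESSIVE PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a data driven choice among least squares autoregressions of orders $1,\dots,K_n$ can predict the next value of the observed series. The customary benchmark is the best fixed order, which Shibata showed to be unbeatable for predicting an independent copy. We show that it is not the efficiency bound for the same realization. The candidate forecasts behave like a recurrent random walk in the order, so that order selection can imitate other forecasts. For ARMA$(p,q)$ processes of unknown orders, with $q\ge1$, one selection rule has excess risk equivalent to $O_n+(p+q)\sigma^2/n$, where $O_n$ is the risk of the strong oracle of Ing and Wei. Under Gaussian noise, no rule does better outside a null set of parameters. In the range of $K_n$ used by Ing and Wei, this rule improves on AIC by a factor of order $\log n$. We also settle their question of strong efficiency for these processes: it can be achieved if and only if $K_n=o(\log^3 n)$.

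**Key words:** Model selection, same-realization prediction, strong efficiency, autoregressive process, random walk.

## 1 Introduction

Let $X_1,\dots,X_n$ be observed from the stationary solution of
$$X_t=f_t+\sigma\xi_t,\qquad f_t=\sum_{i\ge1}\theta_iX_{t-i},\qquad t\in\mathbb Z,\tag{1.1}$$
where the $\xi_t$ are i.i.d. with mean zero and variance one. To predict $X_{n+1}$, one fits autoregressions of orders $1,\dots,K_n$ and selects one of them. We ask what risk such a selection can achieve.

For predicting an independent copy of the process, the answer is known. Shibata [17] proved that no selection asymptotically beats the best fixed order, and that AIC matches it. Jirak and Köstenberger [9] extended both statements to weakly dependent processes.

For the same realization, Ing and Wei [7, 8] proved that AIC still matches the best fixed order. Non-asymptotic bounds for autoregressive fits appear in [1, 6]. Kamila [10], our starting point, studies same-realization oracle inequalities with $K_n$ of order $\log n$, again with the best fixed order as the target.

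These works give no counterpart of Shibata's lower bound for the same realization. Ing and Wei [8, Section 4] raised the issue. They call a rule *strongly efficient* if it matches the infimum $O_n$ of the excess risk over all data dependent orders. Their simulations suggest that AIC lacks this property. To our knowledge, the size of $O_n$, the existence of a strongly efficient rule and the best attainable risk have remained open.

Our contributions are the following.

(i) We approximate the whole sequence of least squares forecasts by a Gaussian random walk. We deduce that $O_n$ is negligible against the usual oracle risk as soon as that risk is $o(K_n/n)$.

(ii) We show that selecting the candidate nearest to a given forecast $F$ has risk equivalent to $O_n$ plus the risk of $F$, over a wide range of risks.

(iii) For ARMA processes we find the exact efficiency bound of order selection, a rule that attains it, and the threshold $\log^3n$ for strong efficiency.

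Letting the order depend on the last observations is also the idea of the focused criterion of [3]. The risk $(p+q)\sigma^2/n$ for fitted ARMA models of known orders is established in [2], and the gain of averaging over selection is studied in [12, 15]. What is new here is that selection among pure autoregressions attains these risks, and the exact condition under which it does so for ARMA processes. No result of [10] is used.

Section 2 gives the setting and four propositions. Section 3 states the main results, Section 4 compares them with AIC, and Section 5 contains the proofs.

## 2 Model Selection Approach and Preliminary Results

### 2.1 Model Selection Approach

We assume throughout:

**A1:** $\sum_i i|\theta_i|<\infty$, and $1-\sum_i\theta_iz^i\ne0$ for $|z|\le1$.

**A2:** $\xi_0$ is sub-Gaussian and has a bounded density.

**A3:** $K=K_n\to\infty$, and $K\le n^{1/2-\delta}$ for some $\delta\in(0,1/4]$.

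Put $N=n-K$ and $f=f_{n+1}$. As in [8], $\widehat X(k)$ is the forecast of $X_{n+1}$ from the least squares regression of $X_t$ on $X_{t-1},\dots,X_{t-k}$ over $K<t\le n$.

A *forecast* $F$ is any measurable function of $X_1,\dots,X_n$. Its excess risk is
$$R(F)=\mathbb E(X_{n+1}-F)^2-\sigma^2=\mathbb E(F-f)^2 .$$
A *rule* $\widehat k$ is a measurable function of $X_1,\dots,X_n$ with values in $\{1,\dots,K\}$. We write $R(\widehat k)=R(\widehat X(\widehat k))$ and
$$O_n=\inf_{\widehat k}R(\widehat k).$$
A rule is *strongly efficient* if $R(\widehat k)/O_n\to1$. To a forecast $F$ we associate the rule
$$\widehat k_F=\operatorname*{argmin}_{1\le k\le K}|\widehat X(k)-F|,\tag{2.1}$$
with ties broken by the smallest order.

An *ARMA$(p,q)$ process* is one with $1-\sum\theta_iz^i=\phi(z)/\vartheta(z)$. Here $\phi,\vartheta$ are coprime polynomials of exact degrees $p\ge0$ and $q\ge1$, with constant term one and no zero in the closed unit disc. Their coefficients form a parameter $\eta$, which ranges over an open subset of $\mathbb R^{p+q}$.

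### 2.2 Notations

- $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{\rm op}$ the operator norm and $\|\cdot\|_r$ the $L^r$ norm. For a vector $v$, $v(k)$ consists of its first $k$ coordinates.
- We fix $c=\min(\delta/10,1/600)$. The positive constants $C,C_r,c_1$ may depend on the process and on $\delta$. Inequalities are asserted for all large $n$.
- $U\prec u$, or $U=O_\prec(u)$, means that for all $r\ge1$ and $\epsilon>0$ we have $\|U\|_r\le n^\epsilon u$ for large $n$, uniformly in any indices. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$. By Markov's inequality, $U\prec u$ implies $|U|\le n^\epsilon u$ outside a negligible event, simultaneously for polynomially many indices.

Let $Z_{t,1},Z_{t,2},\dots$ be the Gram–Schmidt orthonormalization in $L^2$ of $X_{t-1},X_{t-2},\dots$, and let $\mathbf Z_t=(Z_{t,j})_{j\le K}$. Expand $f_t=\sigma\sum_j\beta_jZ_{t,j}$ and set
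$$T_{t,k}=\sum_{j>k}\beta_jZ_{t,j},\qquad b_k=\sum_{j>k}\beta_j^2,\qquad s_k^2=k+Nb_k,$$
$$\ell_n=\min_{1\le k\le K}s_k^2,\qquad \lambda_n=\ell_n+\log K.$$
Under **A1** the spectral density is bounded above and away from zero, so $b_k\asymp\sum_{i>k}\theta_i^2$. Finally, let
$$Y_k=\frac{\sqrt N}{\sigma}\big(\widehat X(k)-f\big),\qquad \Delta(x)=\min_{1\le k\le K}|Y_k-x| .$$

### 2.3 Preliminary Results

Let $m=\lfloor n^{(1+\delta)/2}\rfloor$. Let $\xi'_t=\xi_t$ for $t>n-m$, and let the earlier $\xi'_t$ be fresh independent copies. Denote by $Z_j$ and $T_k$ the variables $Z_{n+1,j}$ and $T_{n+1,k}$ computed from $\xi'$, and put $Z=(Z_j)_{j\le K}$. The vector
$$W=N^{-1/2}\sum_{t=K+1}^{n-m}\mathbf Z_t\xi_t$$
is independent of $\xi'$.

**Proposition 1.** *For $1\le k\le K$,*
$$Y_k=\sum_{j\le k}Z_jW_j-\sqrt N\,T_k+O_\prec(n^{-\delta/4}s_k).\tag{2.2}$$
*Moreover $\|Y_k\|_r\le C_rs_k$, and $\min_kR(k)\sim\sigma^2\ell_n/n$.*

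The last assertion is the risk formula of [7]. The next result replaces $W$ by Gaussian noise along the whole path.

**Proposition 2.** *On an enlarged probability space there are i.i.d. standard normal variables $\gamma_1,\dots,\gamma_K$, independent of $\xi'$, such that with probability at least $1-n^{-2c}$,*
$$|Y_k-S_k|\le n^{-2c}s_k\quad\text{for all }k\le K,\qquad\text{where } S_k=\sum_{j\le k}Z_j\gamma_j-\sqrt N\,T_k .$$

We also need an ARMA forecast that does not know the orders. Following the idea of Durbin [5], we fit it to a long autoregression. Let $J=\lceil\log^2n\rceil$ and $z_t=(X_{t-1},\dots,X_{t-J})^\top$. Let $\widehat a$ be the least squares coefficient of $X_t$ on $z_t$ over $J<t\le n$, and let $\widehat\Sigma$ be the average of the $z_tz_t^\top$.

Let $\Theta_{p',q'}$ be the compact set of pairs $\eta=(\phi,\vartheta)$ of degrees at most $p',q'$, with constant term one and no zero in the open unit disc. Let $a_J(\eta)$ list the coefficients of $z,\dots,z^J$ in $1-\phi/\vartheta$. Scan the pairs $(p',q')$ with $p'+q'\le J$ by increasing $p'+q'$, and stop at the first for which
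$$\min_{\eta\in\Theta_{p',q'}}\big|\widehat\Sigma^{1/2}(\widehat a-a_J(\eta))\big|\le n^{-1/3}.$$
With $\widehat\eta$ a measurable minimizer, set $F^*=a_J(\widehat\eta)^\top z_{n+1}$. Set $F^*=0$ instead if no pair is accepted or if $|a_J(\widehat\eta)|>n$.

**Proposition 3.** *For every ARMA$(p,q)$ process, $R(F^*)\sim(p+q)\sigma^2/n$ and $\mathbb E(F^*-f)^4=O(n^{-2})$.*

**Proposition 4.** *Fix $p,q,\sigma$, Gaussian noise, forecasts $F_n$ and an infinite set $\mathcal N$ of sample sizes. For Lebesgue almost every ARMA$(p,q)$ parameter $\eta$,*
$$\sup_{M>0}\ \limsup_{n\in\mathcal N}\ \mathbb E_\eta\min\{M,\ n(F_n-f)^2/\sigma^2\}\ \ge\ p+q .$$

## 3 Efficiency Bound for Same Realization Prediction

Our first result says that the candidate forecasts fill a neighbourhood of the ideal one.

**Theorem 3.1.** *For $x\in\mathbb R$, put $\mu=\lambda_n+x^2$ and $\varepsilon=\sqrt{\mu/K}+n^{-c}$. Uniformly in $x$ and $y>0$,*
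$$\mathbb E\,\Delta(x)^2\le C\varepsilon\mu,\qquad \mathbb P(\Delta(x)>y)\le C\varepsilon\sqrt\mu/y .\tag{3.1}$$
*Moreover,*
$$O_n\le C\,\frac{\lambda_n}{n}\Big(\sqrt{\lambda_n/K}+n^{-c}\Big).\tag{3.2}$$
*In particular, $O_n/\min_kR(k)\to0$ whenever $\ell_n=o(K)$.*

The second identifies the cost of having to report one of the candidates.

**Theorem 3.2.** *Let $F=F_n$ be any forecasts with $\mathbb E(F-f)^4=O(R(F)^2)$. Suppose that $\rho_n=nR(F)/\sigma^2$ satisfies*
$$\lambda_n^2/K+\lambda_nn^{-2c}=o(\rho_n),\qquad \rho_n=o(K).\tag{3.3}$$
*Then $R(\widehat k_F)\sim O_n+R(F)$.*

No structure is required of $F$, which may be nonlinear and may use all the data. If $\ell_n=o(K)$, condition (3.3) holds whenever $R(F)$ is of the order of the usual oracle risk.

We now state the main result. The rule $\widehat k^*=\widehat k_{F^*}$ depends only on the data and on $K$.

**Theorem 3.3.** *Consider ARMA$(p,q)$ processes and any sequence $K_n$ satisfying **A3**.*

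*(a) If $K\le n^c$, then $nO_n\ge c_1\log n\cdot\min\{1,\sqrt{\log n/K}\}$. If also $K\ge C\log n$ with $C$ large enough, then*
$$O_n\asymp\frac{(\log n)^{3/2}}{n\sqrt K}.$$

*(b) For every such process,*
$$R(\widehat k^*)\sim O_n+\frac{(p+q)\sigma^2}{n}.\tag{3.4}$$

*(c) Under Gaussian noise, every sequence of rules $\widehat k$ satisfies, for almost every $\eta$,*
$$\limsup_{n\to\infty}\frac{R(\widehat k)}{O_n+(p+q)\sigma^2/n}\ge1 .$$

**Corollary 1.** *If $K_n=o(\log^3n)$, then $\widehat k^*$ is strongly efficient for every ARMA process with $q\ge1$. Otherwise, for each $p\ge0$ and $q\ge1$, every sequence of rules fails to be strongly efficient at almost every Gaussian ARMA$(p,q)$ process.*

Some comments are in order.

- Strong efficiency is thus attainable for the logarithmic $K_n$ of [10], and unattainable for the polynomial $K_n$ of [8].
- The null set in (c) cannot be removed, since a rule built for one known parameter attains $O_n$ there.
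- The exact order of $O_n$ is established only for $K\le n^c$. Parts (b) and (c) and Corollary 1 hold in the whole range **A3**.
- The rule $\widehat k^*$ does not improve on $F^*$. Its role is to determine what order selection can achieve, and hence in what sense AIC is optimal.

## 4 Examples

### 4.1 Comparison with AIC

Ing and Wei [8, Theorem 2] prove that AIC, FPE and $C_p$ have risk equivalent to $\sigma^2\ell_n/n$. They assume infinite order, $K\asymp n^{1/2-\delta}$, and a shape condition (K.6) on $k\mapsto s_k^2$, which they verify for ARMA processes.

Whenever their theorem applies and $\ell_n=o(K)$, Theorem 3.1 gives $R(\widehat k_{\rm AIC})/O_n\to\infty$. This proves what their simulations suggested.

For ARMA processes in this range of $K$, Lemma 2 gives $\ell_n\asymp\log n$, and (3.2) gives $O_n=o(1/n)$. Hence
$$R(\widehat k^*)/R(\widehat k_{\rm AIC})\asymp1/\log n .$$
For the ARMA$(1,1)$ models simulated in [8, 10], the risk of $\widehat k^*$ is then equivalent to $2\sigma^2/n$.

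### 4.2 Algebraic Decay

The best fixed order can also be beaten without a parametric model.

**Corollary 2.** *Fix $A,\alpha>0$ and let $K/n^{1/(1+\alpha)}\to\infty$. There is a rule, depending on $A$ and $\alpha$, such that for every process satisfying **A1**–**A2** with $b_k\sim Ak^{-\alpha}$,*
$$\frac{R(\widehat k)}{\min_kR(k)}\longrightarrow\frac{u(1-u/\pi)}{\sin u}<1,\qquad u=\frac{\pi}{1+\alpha}.$$

## 5 Proofs

To lighten notation we take $\sigma=1$. Write $\Delta=\Delta(0)$ and $V_k=|Z(k)|^2$.

For any forecast $F$, with $U=\sqrt N(F-f)$, we have $|Y_{\widehat k_F}-U|=\Delta(U)\le|U|+\Delta$. Therefore
$$\Delta\le|Y_{\widehat k_F}|\le\Delta+2|U| .\tag{5.1}$$
Take for $F$ the best linear predictor based on $X_1,\dots,X_n$, whose risk is $b_n=O(n^{-2})$. This gives
$$\|\Delta\|_2\le\sqrt{NO_n}\le\|\Delta\|_2+Cn^{-1/2}.\tag{5.2}$$

We use Whittle's inequalities [19]. Every linear form in the noise has $L^r$ norm at most $C_r$ times its $L^2$ norm. Every centred quadratic form has $L^r$ norm at most $C_r$ times the Frobenius norm of its matrix. Since $V_k$ is the quadratic form of a projection of rank $k$,
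$$\mathbb P(|V_k-k|>k/2)\le C/k.\tag{5.3}$$

Also $\mathbb E|T_i-T_j|^6\le C(b_i-b_j)^3$ for $i<j$. Móricz's inequality [14] states that a moment bound for increments by a power greater than one of an additive interval function also holds, up to a constant, for their maximum. Thus
$$\Big\|\max_{k\le j\le K}|T_j|\Big\|_6\le C\sqrt{b_k}.\tag{5.4}$$

### 5.1 Proof of Theorem 3.1

Proposition 1, applied at a minimizer of $s_k$, gives $\|\Delta(x)\|_4\le C\sqrt\mu$. This proves (3.1) when $K<2\mu$.

Suppose $K\ge2\mu$. Set $k_0=\lceil\ell_n\rceil$ and $L=\min(K,\lceil\mu n^{2c}\rceil)\ge k_0$, so that $\sqrt{\mu/L}\le\varepsilon$. A minimizer of $s_k$ is at most $k_0$. Hence $Nb_k\le\ell_n$ and $s_k^2\le2L$ for $k_0\le k\le L$. Define
$$w=|x|+\sqrt{V_{k_0}}+\max_{j\le K}|Z_j|+\sqrt N\max_{k_0\le k\le K}|T_k| .$$
The $Z_j$ are uniformly sub-Gaussian, so (5.4) gives $\|w\|_6\le C\sqrt\mu$.

Given $\xi'$, the sums $\sum_{j\le k}Z_j\gamma_j$ have the law of a Brownian motion at the times $V_k$. Apply Lemma 1 to these times for $k_0\le k\le L$, with targets $x+\sqrt NT_k$ and $H=V_L$. Then integrate over $\xi'$, using (5.3) and Cauchy–Schwarz on $\{V_L<L/2\}$. For $D=\min_{k_0\le k\le L}|S_k-x|$ we obtain
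$$\mathbb ED^2\le C\mu^{3/2}/\sqrt L\le C\varepsilon\mu,\qquad \mathbb P(D>y)\le C\varepsilon\sqrt\mu/y .$$

On the event of Proposition 2,
$$\Delta(x)\le D+n^{-2c}\sqrt{2L}\le D+2\varepsilon\sqrt\mu .$$
The complement contributes at most $n^{-c}\|\Delta(x)\|_4^2\le C\varepsilon\mu$ to the second moment. Since $\varepsilon\le2$, the first bound in (3.1) follows.

For $4\varepsilon\sqrt\mu\le y\le\sqrt\mu$, the second bound follows from $\mathbb P(\Delta(x)>y)\le\mathbb P(D>y/2)+n^{-2c}$. It is trivial for smaller $y$, and it follows from the first bound by Markov's inequality for larger $y$.

Finally, (5.2) gives (3.2). The last claim follows from Proposition 1, because $\ell_n\ge1$ and $K\to\infty$. ∎

### 5.2 Proof of Theorem 3.2

By (3.1) and (3.3), $\Delta(u\sqrt{\rho_n})/\sqrt{\rho_n}\to0$ in probability for each fixed $u$. These functions of $u$ are 1-Lipschitz, so the convergence is uniform on compact sets.

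Let $U=\sqrt N(F-f)$. Since $U/\sqrt{\rho_n}$ is tight, $\Delta(U)=o_P(\sqrt{\rho_n})$, whatever the dependence between $F$ and the candidates. Consequently
$$E:=Y_{\widehat k_F}^2-\Delta^2-U^2=o_P(\rho_n).$$
By (5.1), $|E|\le5U^2+4|U|\Delta$. Hölder's inequality and $\|U\|_4\le C\sqrt{\rho_n}$ then give $\|E\|_{4/3}\le C(\rho_n+\mathbb E\Delta^2)$. Uniform integrability yields $\mathbb E|E|=o(\rho_n+\mathbb E\Delta^2)$. We conclude with (5.2), since $n\rho_n\to\infty$. ∎

### 5.3 Proof of Theorem 3.3 and Corollary 1

*(a)* The upper bound follows from (3.2) and Lemma 2.

For the lower bound, let $v=\sqrt{\log n}$ and let $\kappa$ be the least $k$ with $Nb_k\le v^2$. By Lemma 2, $\kappa\asymp v^2$, and for $k<\kappa$,
$$Nb_k\ge c_1\varrho^{k-\kappa}v^2,\qquad s_k^2\le CNb_k .$$

We first treat the orders below $\kappa$. If independent variables have densities bounded by $B$, a linear combination with unit coefficient vector has density bounded by $\sqrt2B$ [16]. Given $\gamma$, the variable $S_k$ is a linear form in $\xi'$ with variance at least $Nb_k$. Hence $\mathbb P(|S_k|\le y)\le Cy/\sqrt{Nb_k}$. For $0<\epsilon\le1$, summing a geometric series shows that
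$$E_1=\{|S_k|>\epsilon v+n^{-2c}s_k\ \text{ for all }k\le\min(K,\kappa-1)\}$$
satisfies $\mathbb P(E_1^c)\le C\epsilon+o(1)$. If $K<\kappa$, choosing $\epsilon$ small and applying Proposition 2 and (5.2) finishes the proof.

Now let $K\ge\kappa$. By (5.3) and (5.4), for a large constant $A$ the event
$$E_2=\Big\{V_\kappa\ge\kappa/2,\ \ V_K\le2K,\ \ \sqrt N\max_{\kappa\le k\le K}|T_k|\le Av\Big\}$$
has probability at least $1/2$. Let $E_3=\{\sum_{j\le\kappa}Z_j\gamma_j\ge(A+3)v\}$. Conditioning on $\xi'$ gives $\mathbb P(E_2\cap E_3)\ge p_0$ for a constant $p_0>0$. Fix $\epsilon$ so that $\mathbb P(E_1^c)\le p_0/2$.

The three events depend only on $\xi'$ and $\gamma(\kappa)$. Condition on these variables, on $E_1\cap E_2\cap E_3$. By the reflection principle, the sums $\sum_{\kappa<j\le k}Z_j\gamma_j$, $k\le K$, all exceed $-v$ with probability at least $c_1\min(1,v/\sqrt K)$. In that case $S_k\ge2v$ for $\kappa\le k\le K$.

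Since $K\le n^c$, the coupling error at these orders is $o(1)$, and the coupling fails with probability $o(K^{-1/2})$. Thus
$$\mathbb P(\Delta\ge\epsilon v)\ge c_1\min(1,v/\sqrt K),$$
and (5.2) proves (a).

*(b)* By passing to subsequences, it suffices to treat two cases. If $K=o(\log^3n)$, then $nO_n\to\infty$ by (a). Inequalities (5.1) and (5.2) and Proposition 3 give $R(\widehat k^*)\sim O_n$. This is both (3.4) and strong efficiency.

If $K\ge c_1\log^3n$, then $\lambda_n=O(\log n)$. Condition (3.3) holds with $\rho_n\to p+q$, and Theorem 3.2 applies.

*(c)* If $K=o(\log^3n)$, the claim follows from $R(\widehat k)\ge O_n$ and $nO_n\to\infty$.

Otherwise, fix an infinite set $\mathcal N$ on which $K\ge c_1\log^3n$. Along $\mathcal N$, for every parameter, Theorem 3.1 gives $nO_n=O(1)$ and $\Delta\to0$ in probability. Since $|Y_{\widehat k}|\ge\Delta$,
$$Y_{\widehat k}^2-\Delta^2\ge\min(M,Y_{\widehat k}^2)-\min(M,\Delta^2).$$
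Take expectations and use (5.2) and Proposition 4. For almost every $\eta$,
$$\limsup_{n\in\mathcal N}n\big(R(\widehat k)-O_n\big)\ge p+q .$$
As $nO_n$ is bounded along $\mathcal N$, this proves (c) and the second half of Corollary 1. ∎

### 5.4 Proof of Corollary 2

Let $\nu=(A\alpha N)^{1/(1+\alpha)}$. Then $Nb_{\lfloor x\nu\rfloor}\sim\nu x^{-\alpha}/\alpha$ for $x>0$, and $\ell_n\sim\nu(1+1/\alpha)$.

Put $w_1=1$, $w_j=(1+(j/\nu)^{1+\alpha})^{-1}$ for $2\le j\le K$, and $w_j=0$ for $j>K$. Let
$$F=\sum_{k\le K}(w_k-w_{k+1})\widehat X(k).$$
The bound $s_k^2\le k+C\nu(\nu/k)^\alpha$ gives $\sum_k(w_k-w_{k+1})s_k\le C\sqrt\nu$. By Proposition 1, $\|\sqrt N(F-f)\|_4\le C\sqrt\nu$ and
$$NR(F)=\sum_jw_j^2+N\sum_j(1-w_j)^2\beta_j^2+o(\nu).$$
Summation by parts and dominated convergence show that this is equivalent to
$$\nu\int_0^\infty\frac{dx}{1+x^{1+\alpha}}=\frac{\nu u}{\sin u}.$$
Theorems 3.1 and 3.2 give $R(\widehat k_F)\sim R(F)$. The limit of the ratio is below one because $\sin u>u(1-u/\pi)$ on $(0,\pi)$. ∎

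### 5.5 Proof of Proposition 1

By Wiener's lemma, $X_t=\sum_{i\ge0}\psi_i\xi_{t-i}$ with $\sum i|\psi_i|<\infty$. The triangular matrix taking $(X_{t-1},\dots,X_{t-K})$ to $\mathbf Z_t$ has bounded norm, and so has its inverse.

For a stationary linear filter $(H_t)$ of the noise and an interval $I$,
$$\Big\|\sum_{t\in I}(X_{t-i}H_t-\mathbb EX_{t-i}H_t)\Big\|_r\le C_r\sqrt{|I|}\,\|H_0\|_2 .\tag{5.5}$$
Indeed, the matrix of this quadratic form is a product of two matrices. One has operator norm at most $\sum|\psi_i|$, and the other has Frobenius norm $\sqrt{|I|}\|H_0\|_2$. Also, for deterministic $u$, Burkholder's inequality gives
$$\Big\|\sum_{t\in I}u^\top\mathbf Z_t\xi_t\Big\|_r\le C_r\sqrt{|I|}\,|u| .\tag{5.6}$$

*Step 1: the Gram matrix.* Let $G=N^{-1}\sum_{t=K+1}^n\mathbf Z_t\mathbf Z_t^\top$. We claim that
$$\|G-I\|_{\rm op}\prec\sqrt{K/n}.\tag{5.7}$$
Work in the original lags, and let $\widehat r(h)=N^{-1}\sum_{t=K+1}^nX_tX_{t-|h|}$. Entry $(i,j)$ of the sample Gram matrix differs from $\widehat r(i-j)$ by $N^{-1}$ times the difference of two sums with equal means and at most $K$ terms each. By (5.5), these differences have Frobenius norm $O_\prec(K^{3/2}/n)$, and $K^{3/2}/n\le\sqrt{K/n}$.

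The remaining centred Toeplitz matrix has norm at most
$$\sup_u\Big|\sum_{|h|<K}(\widehat r(h)-\mathbb E\widehat r(h))\cos(hu)\Big| .$$
For fixed $u$, apply (5.5) with $H_t=\sum_{|h|<K}\cos(hu)X_{t-|h|}$, for which $\|H_0\|_2\le C\sqrt K$. By Bernstein's inequality for trigonometric polynomials, the supremum is at most twice the maximum over $8K$ equally spaced points. This proves (5.7).

Let $G_k$ be the leading $k\times k$ block of $G$. By [8, Proposition 1], for the maximal order $\lfloor n^{1/2-\delta}\rfloor$, the inverse sample Gram matrices have bounded moments of every order, uniformly in $k$, for large $n$. Our regression contains all the rows of that one, so $\|G_k^{-1}\|_{\rm op}\prec1$.

*Step 2: linearization.* Put $g=N^{-1}\sum_{t=K+1}^n\mathbf Z_t\xi_t$ and $e_k=N^{-1}\sum_{t=K+1}^n\mathbf Z_t(k)T_{t,k}$. The normal equations give
$$\widehat X(k)-f=\mathbf Z_{n+1}(k)^\top G_k^{-1}(g(k)+e_k)-T_{n+1,k}.$$
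We have $|\mathbf Z_{n+1}(k)|\prec\sqrt k$ and, by (5.6), $|g(k)|\prec\sqrt{k/n}$. Since $T_{t,k}$ is orthogonal to the first $k$ lags, (5.5) gives $|e_k|\prec\sqrt{kb_k/n}$. Therefore
$$Y_k=\sqrt N\,\mathbf Z_{n+1}(k)^\top g(k)-\sqrt N\,T_{n+1,k}+O_\prec\big(k\sqrt{K/n}+k\sqrt{b_k}\big).$$
The remainder is $O_\prec(n^{-\delta}s_k)$.

*Step 3: decoupling.* Replacing $\xi$ by $\xi'$ changes each of $f,X_n,\dots,X_{n-K+1}$ by $O_\prec(1/m)$. Hence
$$|\mathbf Z_{n+1}(k)-Z(k)|+|T_{n+1,k}-T_k|\prec\sqrt k/m .$$
By (5.6), $|\sqrt Ng(k)-W(k)|\prec\sqrt{km/n}$. The total replacement error is
$$O_\prec\big(k/m+\sqrt{nk}/m+k\sqrt{m/n}\big)=O_\prec(n^{-\delta/4}\sqrt k),$$
which proves (2.2).

By independence and (5.6), the main term of (2.2) has $L^r$ norm at most $C_rs_k$. Its second moment is $k(1-m/N)+Nb_k$. The remaining claims follow. ∎

### 5.6 Proof of Proposition 2

We use a martingale form of Yurinskii's method [20] on a sparse grid of orders. Set $k_0=0$ and
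$$k_{i+1}=\min\{K,\ k_i+\max(1,\lfloor n^{-1/100}k_i\rfloor)\}.$$
This splits $\{1,\dots,K\}$ into $d\le n^{1/50}$ blocks.

Condition on $\xi'$. Let $\mathsf U$ be the $K\times d$ matrix whose columns are the normalized restrictions of $Z$ to the blocks. These columns are orthonormal. We have $\mathsf U^\top W=\sum_ty_t\xi_t$, where $y_t=N^{-1/2}\mathsf U^\top\mathbf Z_t$ is predictable.

Let $Q_t=\sum_{K<s\le t}y_sy_s^\top$ and $\tau=n^{-1/5}$. By (5.7) for the sample size $n-m$, we have $\|Q_{n-m}-I\|_{\rm op}\le\tau$ outside a negligible event, uniformly in $\mathsf U$. Replace $y_t$ by zero from the first $t$ at which $Q_t\preceq(1+\tau)I$ fails, and redefine $Q_t$ accordingly. This preserves predictability and changes nothing outside that event.

Let $\zeta=n^{-1/50}$. For a Borel set $A\subset\mathbb R^d$, let $A^\zeta$ be its closed $\zeta$-neighbourhood in the maximum norm. Convolution with a product mollifier gives a function $\chi$ with $1_A\le\chi\le1_{A^\zeta}$ whose partial derivatives of order $j\le3$ are at most $C\zeta^{-j}$. With $\Gamma$ an independent standard normal vector, put
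$$h_t=\mathbb E\,\chi\Big(\sum_{K<s\le t}y_s\xi_s+((1+\tau)I-Q_t)^{1/2}\Gamma\Big).$$

Since $Q_t$ is predictable, $h_{t-1}$ is obtained from $h_t$ by replacing $\xi_t$ with an independent standard normal variable. Taylor's formula gives $|h_t-h_{t-1}|\le C(d/\zeta)^3n^{-3/2}$. A second order expansion shows that $h_K$ and $h_{n-m}$ are within $C(d/\zeta)^2\tau$ of $\mathbb E\chi(\Gamma)$ and $\mathbb E\chi(\mathsf U^\top W)$ respectively. Summing,
$$\mathbb P(\mathsf U^\top W\in A\mid\xi')\le\mathbb P(\Gamma\in A^\zeta)+Cn^{-3/25}.$$

By Strassen's theorem in its conditional form [13], such an inequality for all $A$ yields a coupling. That is, we can choose $\Gamma$ standard normal given $\xi'$, and within $\zeta$ of $\mathsf U^\top W$ in maximum norm, except with probability $Cn^{-3/25}$. With a fresh standard normal $\Gamma'\in\mathbb R^K$, set
$$\gamma=\mathsf U\Gamma+(I-\mathsf U\mathsf U^\top)\Gamma'.$$
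Then $\gamma$ is standard normal and independent of $\xi'$.

On the coupling event, Cauchy–Schwarz gives at each grid point
$$\Big|\sum_{j\le k_i}Z_j(W_j-\gamma_j)\Big|\le\zeta\sqrt{dV_{k_i}}\le n^{-1/100}\sqrt{V_{k_i}},$$
and $V_{k_i}\prec k_i$. If $k_i<k<k_{i+1}$, then $k-k_i\le n^{-1/100}k$. By independence and (5.6), both $\sum_{k_i<j\le k}Z_jW_j$ and $\sum_{k_i<j\le k}Z_j\gamma_j$ are $O_\prec(n^{-1/200}\sqrt k)$. We conclude with (2.2), since $2c<\min(\delta/4,1/200)$. ∎

### 5.7 Proof of Proposition 3

Let $\eta_0=(\phi_0,\vartheta_0)$ be the true parameter, $d=p+q$ and $\Sigma=\mathbb Ez_tz_t^\top$. We use Section 5.5 with $J$ in place of $K$. The coefficients beyond lag $J$ sum to less than any power of $1/n$, so
$$\widehat a-a_J(\eta_0)=\Sigma^{-1}N^{-1}\sum_tz_t\xi_t+O_\prec(1/n).\tag{5.8}$$
Outside a negligible event, $|\widehat a-a_J(\eta_0)|$ and $\|\widehat\Sigma-\Sigma\|_{\rm op}$ are at most $n^{-0.45}$. The exceptional event contributes negligibly to all moments, because $|F^*|\le n|z_{n+1}|$. We work outside it.

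Suppose that $p'+q'\le d$ and that $\eta\in\Theta_{p',q'}$ has the same first $2d$ autoregressive coefficients as $\eta_0$. The polynomial $\phi\vartheta_0-\phi_0\vartheta$ has degree at most $2d$ and vanishes to order $2d+1$ at zero, so it is zero. Coprimality forces $(p',q')=(p,q)$ and $\eta=\eta_0$. By compactness, the scan therefore stops at $(p,q)$ for large $n$, and $\widehat\eta\to\eta_0$.

Near $\eta_0$, the maps $a_J$ have first and second derivatives bounded uniformly in $J$. Let $\mathsf D$ be the Jacobian at $\eta_0$. Its first $2d$ rows have rank $d$. Indeed, a null direction satisfies $\dot\phi\vartheta_0=\phi_0\dot\vartheta$ and $\dot\phi(0)=\dot\vartheta(0)=0$, so it vanishes by coprimality and the degree bounds.

It follows that $|\widehat\eta-\eta_0|\le Cn^{-0.45}$. The first order condition for $\widehat\eta$ now gives
$$a_J(\widehat\eta)-a_J(\eta_0)=\mathsf D(\mathsf D^\top\Sigma\mathsf D)^{-1}\mathsf D^\top\Sigma\,(\widehat a-a_J(\eta_0))+O(n^{-0.9}).$$
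Insert (5.8), pass to orthonormal coordinates, and decouple as in Step 3 of Section 5.5. We obtain
$$\sqrt N(F^*-f)=Z^\top PW+O_\prec(n^{-\delta/4}),$$
where $P$ is a deterministic orthogonal projection of rank $d$. The main term has second moment $d(1-m/N)$. Its fourth moment is bounded, by independence and (5.6). ∎

### 5.8 Proof of Proposition 4

We adapt Le Cam's argument on superefficiency (see [18, Chapter 8]) to a target that depends on the data. Let $\varphi(u)=\min(M,u^2)$ and
$$g_n(\eta)=\mathbb E_\eta\,\varphi(\sqrt n(F_n-f)),$$
extended by zero outside the parameter set. We may replace $f$ by $\bar f_\eta=\sum_{i\le n}\theta_i(\eta)X_{n+1-i}$, since the difference is exponentially small, locally uniformly in $\eta$.

Fix $\eta$. Put
$$\dot f_t=\sum_i\nabla\theta_i(\eta)X_{t-i},\qquad \mathcal I=\mathbb E\dot f_t\dot f_t^\top,\qquad \Xi_n=n^{-1/2}\sum_{t=1}^n\dot f_t\xi_t .$$
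The matrix $\mathcal I$ is positive definite by Section 5.7. Gaussian ARMA models are locally asymptotically normal [4, 11]. Thus $\Xi_n$ converges in law to $N(0,\mathcal I)$, and the likelihood ratio of $\eta+h/\sqrt n$ to $\eta$ is
$$e_n(h)+o_P(1),\qquad e_n(h)=\exp(h^\top\Xi_n-h^\top\mathcal Ih/2).$$
Moreover $\sqrt n(\bar f_{\eta+h/\sqrt n}-\bar f_\eta)=h^\top\dot f_{n+1}+o_P(1)$. The vectors $\Xi_n$ and $\dot f_{n+1}$ are asymptotically independent, because up to $o_P(1)$ they depend on the noise before and after time $n-\sqrt n$ respectively.

Let $\pi=N(0,\tau^2I)$ and $U_n=\sqrt n(F_n-\bar f_\eta)$. On $\{|\Xi_n|\le A\}$ the function $e_n$ is bounded, so bounded convergence gives
$$\int g_n\Big(\eta+\frac h{\sqrt n}\Big)\pi(dh)\ge\mathbb E_\eta\Big[1_{|\Xi_n|\le A}\int\varphi(U_n-h^\top\dot f_{n+1})\,e_n(h)\pi(dh)\Big]-o(1).$$

The measure $e_n(h)\pi(dh)$ is a multiple of a Gaussian law with covariance $\Sigma_\tau=(\mathcal I+\tau^{-2}I)^{-1}$. Its mass is a continuous function of $\Xi_n$, with mean one under the limit law. By Anderson's lemma, the inner integral is smallest when the argument of $\varphi$ is centred. Letting $n$ and then $A$ tend to infinity,
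$$\liminf_n\int g_n\Big(\eta+\frac h{\sqrt n}\Big)\pi(dh)\ge v_{M,\tau}(\eta):=\mathbb E\min\{M,\ \gamma_0^2\,\dot f_0^\top\Sigma_\tau\dot f_0\},$$
where $\gamma_0$ is an independent standard normal variable.

Let $B$ be a bounded measurable set of parameters. Since $0\le g_n\le M$, continuity of translation in $L^1$ gives
$$\int_Bg_n(\eta+h/\sqrt n)\,d\eta-\int_Bg_n(\eta)\,d\eta\to0 .$$
Fubini's theorem and Fatou's lemma, used in both directions, yield $\int_B\limsup_{n\in\mathcal N}g_n\ge\int_Bv_{M,\tau}$. Hence $\limsup_{n\in\mathcal N}g_n\ge v_{M,\tau}$ almost everywhere. Finally, $v_{M,\tau}\uparrow p+q$ as the integers $M,\tau\to\infty$. ∎

### 5.9 Technical Lemmas

**Lemma 1.** *Let $B$ be a standard Brownian motion. Let $0<t_0<\dots<t_r=H$ satisfy $t_0\le w^2$ and $t_{i+1}-t_i\le w^2$, and let $|x_i|\le w$. Then $D=\min_i|B(t_i)-x_i|$ satisfies, with an absolute constant $C$,*
$$\mathbb ED^2\le Cw^2\min\Big(1,\frac w{\sqrt H}\Big),\qquad \mathbb P(D>y)\le\frac{Cw}y\min\Big(1,\frac w{\sqrt H}\Big).$$

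*Proof.* By scaling, take $w=1$. The bound $D\le|B(t_0)|+1$ settles the case $H\le2$.

Let $H>2$ and $y\le1$, and condition on $B(t_0)=a$. Extend the grid beyond $H$ with unit spacing and zero targets. From the first zero of $B$ after $t_0$, perform successive trials. A trial starting at a zero $s$ uses the first grid time $t_i\in[s+1,s+2]$, and succeeds if $|B(t_i)-x_i|\le y$. It ends at the first zero after $t_i$, where the next trial starts.

Given the past, a trial succeeds with probability at least $c_1y$. Its duration $\tau$ satisfies $\mathbb P(\tau>u)\le C/\sqrt u$ by the reflection principle, so $\mathbb E\min(\tau,H)\le C\sqrt H$. The initial wait, truncated at $H$, has mean at most $C|a|\sqrt H$. The sum of the truncated durations up to and including the first success therefore has mean at most $C(|a|+1/y)\sqrt H$.

If $D>y$, the first success occurs after time $H$, so this sum is at least $H/2$. By Markov's inequality, and by monotonicity for $y>1$,
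$$\mathbb P(D>y\mid B(t_0)=a)\le C(1+|a|+1/y)/\sqrt H\qquad\text{for all }y>0.$$
Multiply by $2y$ and integrate over $0<y\le|a|+1$. Averaging over $a$ gives the first claim. The second follows from the last display for $y\le1$, and from the first claim for $y>1$. ∎

**Lemma 2.** *For an ARMA process with $q\ge1$, there is $\varrho\in(0,1)$ such that $b_k\ge c_1e^{-Ck}$ and $b_{k+j}\le C\varrho^jb_k$ for all $k,j\ge0$. Consequently $\ell_n\asymp\log n$ if $K\ge C\log n$ with $C$ large enough.*

*Proof.* For large $k$, the vectors $v_k=(\theta_{k+1},\dots,\theta_{k+q})$ satisfy $v_{k+1}=\mathsf Av_k$. The companion matrix $\mathsf A$ is invertible and has spectral radius less than one. These vectors are nonzero because $\phi/\vartheta$ is not a polynomial. Hence $b_k\asymp\sum_{i>k}\theta_i^2\asymp|v_k|^2$, and the claims follow. ∎
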